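# The Optimal Download–Accuracy Trade-off for Locally Private Frequency Estimation with Learned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sketch under local differential privacy (LDP) tells the clients which items are frequent, so that they can withhold these items and the rare ones can be estimated better. Every client has to download this information. We determine what $b$ downloaded bits are worth. Each client holds a record with $D$ attributes, and any queried frequency $p$ must be estimated within $\alpha+\delta p$, for a constant $\delta$. For weakly correlated items with any frequencies $f_j\le 1/2$, and for $\epsilon\le1$ and $1\le b\le1/\alpha$, the optimal number of clients is

$$\Theta\left(\frac{1+\sum_j\min(f_j,\,1/b)}{\epsilon^2\alpha^2}\right).$$

The lower bound holds for fully interactive protocols. The numerator can be as large as $D$ without a model, and it falls to a constant as $b$ grows. For $b>1/\alpha$ we determine the optimum up to a factor $\log\log(1/\alpha)$. We also prove a tight trade-off for arbitrarily correlated attributes and every $\epsilon$, and we show that sending different bits to different clients can be polynomially better than broadcasting one model.

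## 1. Introduction

Frequency estimation under LDP is hardest for rare items, whose counts are easily lost in the noise. Zhang, Lin and Yin [1] proposed to help these items by learning. The server trains a frequency model on a sample of clients and sends it to the others, who replace frequent items by a dummy value. Frequent items are then answered from the model and rare items from a sketch. They use a lightweight model because a full description of the frequent items is costly to send.

Their work raises two questions. The first is how much accuracy a model of a given size can buy. Their analysis reduces the error from hash collisions, but it leaves the privacy noise unchanged and does not involve the size of the model. The second, which they state as future work, is whether the method can overcome the curse of dimension on multidimensional data. With $D$ attributes, the minimax-optimal protocols need about $D$ times as many clients as with one [6, 7].

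We answer both questions with one formula. If the items have frequencies $f_j$ and each client downloads $b$ bits, the factor $D$ is replaced by

$$V_b=1+\sum_j\min(f_j,1/b).$$

Without a model, an item adds noise to every estimate in proportion to its frequency. A download of $b$ bits caps this contribution at $1/b$, and no model or protocol does better.

The challenge for the upper bound is that $b$ may be far smaller than the number of frequent items, so that no $b$-bit filter can list them. We keep a larger filter on the server and let each client read $b$ random positions of it. The client reports only on the part of the domain that it has just seen to be free of frequent items.

The challenge for the lower bound is that counting bits is not enough. A client's record is itself a sample of the frequent items, and the client can combine it with the download. In this way one parity bit can say something about many items. We condition on a random menu of values from which the record is drawn, and we show that the download says little about the values outside the menu.

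Our contributions are the following.

- We prove that $\Theta(V_b/(\epsilon^2\alpha^2))$ clients are necessary and sufficient for every frequency profile when $\epsilon\le 1$ and $b\le1/\alpha$. For larger $b$ a cost of learning appears, which we determine up to a $\log\log$ factor.
- We treat arbitrary correlations. Suppose that each record has at most $\ell$ items of frequency below $P$. For small $\alpha$, the optimal factor is $\min\{D,\ \ell+D/(Pb)\}$, and two phases attain it for every $\epsilon$.
- We show that one model broadcast to all clients, as in [1], has a threshold when $P\le 1/(4D)$. Below $cD/P$ bits it saves only a constant factor, and at $CD/P$ bits it gives the whole gain.

Section 2 discusses related works, and Section 3 defines the problem. Section 4 presents the protocol. Section 5 proves the lower bounds and collects the results. Section 6 concludes.

## 2. Related Works

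For one item per client, the optimal error of LDP frequency estimation is well understood [3, 4, 5], and sketches such as Apple-CMS [2] handle large domains. For $D$ items per client and $\epsilon\le1$, Zhou et al. [6] and Wang et al. [7] show that the minimax squared error per item is $D/(n\epsilon^2)$, up to logarithmic factors in [6]. Our protocol goes below this rate on skewed data. This does not contradict their lower bounds, because we allow a relative error on frequent items.

Separating frequent from rare items with a learned oracle is due to Hsu et al. [10] in the non-private setting. Under LDP, LDPMiner [8] and SVIM [9] send a list of candidates to the clients in order to estimate the frequent items better. The closest work is [1], from which we take the idea of hiding the frequent items behind dummy reports.

The known trade-offs between communication and accuracy for LDP frequency estimation concern the bits that clients upload [11, 12]. Interaction is known to help for other tasks [13, 14, 15], in models where feedback is free. Imola et al. [16] reduce the download for private triangle counting. We know of no earlier lower bound on the download for frequency estimation.

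Our protocol combines a one-hash Bloom filter [17], the random signs of the Count Sketch [18], and local hashing [4, 7]. Its stages resemble distilled sensing [19], except that we discard the large coordinates instead of the small ones. The lower bound uses the standard factorization of interactive transcripts [14, 24] and Bessel's inequality as in [20, 21]. It also uses the information bound for random access codes [22], and conditioning on a random set of coordinates as in [23].

## 3. Preliminaries

### 3.1 Local Differential Privacy with Bounded Download

The finite domain $\mathcal X$ is a disjoint union of $\mathcal X_1,\dots,\mathcal X_D$, one part for each attribute. A *record* $Y\subseteq\mathcal X$ contains at most one item of each part, so attributes may be blank. The $n$ clients hold independent records drawn from an unknown distribution $\mu$. The frequency of an item is $p_x=\Pr[x\in Y]$.

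All parties see public coins $\omega$, which are independent of the data and are not counted as download. Clients also have private coins. Each client first sends a message. The server then repeatedly chooses a client and sends it one bit, both as functions of what it has seen, and the client replies. Messages come from a countable set and may be empty. A client sees only its record, its coins, $\omega$ and its own conversation.

**Definition 1.** A protocol has *download* $b$ if no client receives more than $b$ bits. It is *$\epsilon$-LDP* if, for each $\omega$, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$. It is *sequential* if the clients are visited in a fixed order, and each receives its bits and then sends a single report.

We take $b\ge1$, so our lower bounds also cover protocols with no download. We write

$$\kappa=(e^\epsilon-1)^2/e^\epsilon,\qquad \epsilon_0=\min(\epsilon,1).$$

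For $\epsilon\le1$ we have $\kappa=\Theta(\epsilon^2)$. Information is measured in nats.

### 3.2 Accuracy and Frequency Profiles

Fix $\delta\in(0,1/2]$ and $\lambda\ge1$. All implicit constants depend only on $\delta$ and $\lambda$. Let $0<\alpha\le1/30$.

**Definition 2.** A protocol is *$\alpha$-accurate* on $\mu$ if, for every $x\in\mathcal X$,

$$\Pr\big[\,|\hat p_x-p_x|\le\alpha+\delta p_x\,\big]\ge0.9 .$$

A profile lists frequencies without saying which items have them. Formally, a *profile* is a vector $f=(f_j)_{j\in\mathcal J}$, where the nonempty index set $\mathcal J$ is a disjoint union of $\mathcal J_1,\dots,\mathcal J_D$. We require $0<f_j\le1/2$, $\sum_{j\in\mathcal J_a}f_j\le1$ and $|\mathcal X_a|\ge2|\mathcal J_a|$.

**Definition 3.** The class $\mathcal C(f)$ consists of the distributions with the following two properties.

1. The vector $p$ is within $\ell_1$ distance $1$ of some relabelling of $f$, padded with zeros.
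2. $\Pr[x,y\in Y]\le\lambda p_xp_y$ for all $x\ne y$.

**Definition 4.** For $1\le\ell\le D$ and $0<P\le1/4$, the class $\mathcal S(\ell,P)$ consists of the distributions in which every record has at most $\ell$ items of frequency below $P$. Correlations are unrestricted.

A protocol may depend on the class, but not on the distribution within it. Besides $V_b$, we use

$$W_\alpha=\sum_j\frac{f_j}{\max(f_j,\alpha)^2},\qquad W'_\alpha=\sum_j\frac{f_j\,\ln\ln(16+f_j/\alpha)}{\max(f_j,\alpha)^2}.$$

## 4. Sampled Filter Sketches (SFS) for Frequency Estimation

### 4.1 The Framework of SFS

A public pairwise independent hash function $h$ maps the items to $m$ *buckets*. The model is a set $H\subseteq[m]$ of *hidden* buckets, and the other buckets are *visible*. An item is visible if its bucket is.

The protocol runs in stages, each with new clients. A *learning stage* estimates the frequencies of the visible buckets and hides those above a threshold. The *final stage* estimates the individual visible items. To describe both at once, we call the objects being estimated *cells*. Cells are buckets in a learning stage and single items in the final stage.

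### 4.2 Client-side algorithm of SFS

A stage has integer parameters $r$ and $K$ and a budget $\epsilon'\le\epsilon$. Put

$$\gamma=r/m,\qquad \rho=\frac{e^{\epsilon'}-1}{e^{\epsilon'}-1+2K}.$$

For each client, the public coins choose a uniform set $S$ of $r$ buckets. They also choose for each cell $c$ an independent uniform code $\xi(c)\in\{\pm e_1,\dots,\pm e_K\}$, where $e_1,\dots,e_K$ are the unit vectors of $\mathbb R^K$.

**Algorithm 1 (SFS-client).**

1. Download the $r$ bits that say which buckets of $S$ are hidden. In the first stage $H=\emptyset$ and nothing is downloaded.
2. Let $A=\{y\in Y: h(y)\in S\setminus H\}$.
3. If $A$ is nonempty and lies in one cell $c$, then with probability $\rho$ report $z=\xi(c)$.
4. In all other cases report a uniform dummy $z\in\{\pm e_1,\dots,\pm e_K\}$.

**Example 1.** Let $H=\{2,5\}$ and $S=\{1,2,4\}$, so that the client downloads $010$. Suppose that its record has one item in each of the buckets $2,4,5,6$. Then it reports on the item in bucket $4$. Without the download, the item in bucket $2$ would have forced a dummy.

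**Theorem 1.** *SFS is sequential and satisfies $\epsilon$-LDP.*

*Proof.* Each client reports once, and its download does not depend on its record. Every report has probability between $(1-\rho)/(2K)$ and $\rho+(1-\rho)/(2K)$. The ratio of these numbers is $e^{\epsilon'}$. ∎

### 4.3 Server-side algorithm of SFS

For a cell $c$ in a visible bucket $u$, let $\hat\theta_c$ be the average, over the $N$ clients of the stage, of

$$X_c=\mathbf 1[u\in S]\,\frac{\langle\xi(c),z\rangle}{\gamma\rho}.$$

**Algorithm 2 (SFS-server).**

1. Set $H=\emptyset$.
2. Run each learning stage with $K=1$, $\epsilon'=\epsilon_0$ and its own parameters $r,N,t$. At the end of the stage, hide every visible bucket $u$ with $\hat\theta_u\ge t$, and store $\hat\theta_u$.
3. Run the final stage with $K=\lceil e^\epsilon\rceil$, $\epsilon'=\epsilon$, its own $r$, and $N=\lceil800/(\delta\gamma\kappa\alpha^2)\rceil$.
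4. On a query $x$, return the stored estimate of $h(x)$ if $h(x)\in H$. Otherwise return $\hat\theta_x$.

Lemma 1 describes one stage, given $h$ and $H$. Conditionally on $x\in Y$, let $L_x$ be the expected number of visible items in $Y\setminus\{x\}$. Let $L'_x$ be the expected number of items of $Y\setminus\{x\}$ in the bucket $h(x)$. Both are zero if $p_x=0$.

**Lemma 1.** *Let $x$ be a visible item in the cell $c$, and let $\theta_c=\mathbb E X_c$.*

*(1) In a learning stage, $p_x(1-\gamma L_x)\le\theta_c\le\sum_{y\in c}p_y$. For $0<g\le1$,*

$$\Pr[|\hat\theta_c-\theta_c|\ge g]\le2\exp(-N\gamma\epsilon_0^2g^2/36).$$

*(2) In the final stage, $p_x(1-\gamma L_x-L'_x)\le\theta_c\le p_x$ and $\operatorname{Var}X_c\le16(1+e^\epsilon p_x)/(\gamma\kappa)$.*

*Proof.* Let $u=h(x)$. Unless the client sends the code of $c$ in line 3, its report is independent of $\xi(c)$. Hence

$$\theta_c=\Pr[\emptyset\ne A\subseteq c\mid u\in S],\qquad \mathbb EX_c^2\le\frac{\min(1,\ 1/K+\rho\theta_c)}{\gamma\rho^2}.$$

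This gives the upper bounds on $\theta_c$. Now let $x\in Y$ and $u\in S$. The event $\emptyset\ne A\subseteq c$ fails only if $Y$ has an item in bucket $u$ outside $c$, or an item in another visible bucket of $S$. Any other bucket is in $S$ with conditional probability at most $\gamma$. A union bound gives the lower bounds on $\theta_c$.

In a learning stage, $\rho\ge\epsilon_0/3$ and $|X_c|\le1/(\gamma\rho)$. Bernstein's inequality bounds the deviation probability by $2\exp(-N\gamma\rho^2g^2/4)$.

In the final stage, $\rho\ge(e^\epsilon-1)/(4e^\epsilon)$. Therefore $1/(K\rho^2)\le16/\kappa$ and $1/\rho\le4e^\epsilon/\kappa$. ∎

Lemma 2 reduces accuracy to three conditions. Put $\beta=\delta/10$, and let $B_x$ be the total frequency of the other items in the bucket of $x$.

**Lemma 2.** *Let $\alpha\le e^{-\epsilon}$. Suppose that, for each $x$, the following hold together with probability at least $0.92$.*

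- *(A1) $L'_x\le\beta$, and $B_x\le\beta t$ for every threshold $t$ that is used.*
- *(A2) $\gamma L_x\le\beta$ in every stage.*
- *(A3) $|\hat\theta_{h(x)}-\theta_{h(x)}|\le\beta t$ in every learning stage in which $x$ is visible.*

*Then SFS is $\alpha$-accurate.*

*Proof.* The three conditions are determined before the final stage. Assume that they hold.

Suppose that $h(x)$ is hidden in a stage with threshold $t$. The stored estimate satisfies $t\le\hat\theta\le p_x+2\beta t$, so $t\le2p_x$. Hence $|\hat\theta-p_x|\le\beta p_x+2\beta t\le\delta p_x$.

Otherwise the final estimate has bias at most $2\beta p_x\le\delta p_x/2$. Since $\alpha\le e^{-\epsilon}$,

$$(\alpha+\delta p_x/2)^2\ge\delta\alpha^2(1+e^\epsilon p_x).$$

By Chebyshev's inequality, the estimate is within $\alpha+\delta p_x/2$ of its mean except with probability $16/800=0.02$. ∎

Theorem 2 chooses the parameters for a profile. Each stage benefits from the filter built by the earlier stages.

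**Theorem 2.** *For $\epsilon\le1$ and every profile $f$, SFS can be run with download $b$ so that it is $\alpha$-accurate on $\mathcal C(f)$ with*

$$n=O\left(\frac1{\epsilon^2}\Big(\frac{V_b}{\alpha^2}+W'_\alpha\Big)\right).$$

*Proof.* **Parameters.** Let $m=\lceil50\lambda bV_b/\beta\rceil$ and $t_k=2^{-k}$. Let $k_*$ be the largest $k$ with $t_k\ge\max(\alpha,1/b)$. The learning stages are $k=0,\dots,k_*$, with thresholds $t_k$, and the final stage has number $k_*+1$. For all stages define

$$\psi_k(p)=p\min\{1,(8t_k/p)^3\},\qquad \bar R_k=2+\sum_j\psi_k(f_j),\qquad r_k=\min\Big\{b,\Big\lfloor\frac{\beta m}{\lambda\bar R_k}\Big\rfloor\Big\}.$$

Since $\bar R_k\le2+\sum_jf_j\le2bV_b$, we have $r_k\ge1$. With $\gamma_k=r_k/m$ it follows that

$$\lambda\gamma_k\bar R_k\le\beta,\qquad 1/\gamma_k=O(V_b+\bar R_k).\tag{1}$$

For $k\le k_*$, let $\eta_k=0.01/(k_*-k+1)^2$ and $N_k=\lceil C\ln(1/\eta_k)/(\gamma_k\epsilon^2t_k^2)\rceil$, where $C$ is a large constant. Note that $\sum_k\eta_k<0.02$.

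**Condition (A1).** We have $L'_x\le\lambda B_x$, and all thresholds are at least $1/b$. So it suffices that $B_x\le\beta/(\lambda b)$. Definition 3 gives $\sum_y\min(p_y,1/b)\le V_b$, and hence $\mathbb E\min(B_x,1/b)\le V_b/m$. By Markov's inequality, (A1) fails with probability at most $\lambda bV_b/(\beta m)\le0.02$.

**Condition (A2).** Let $R_k$ be the total frequency of the items that are visible at the start of stage $k$. Then $L_x\le\lambda R_k$. By (1), it suffices that $R_k\le\bar R_k$ for all $k$.

The function $\psi_k$ is $2$-Lipschitz and vanishes at $0$, so $\sum_y\psi_k(p_y)\le\bar R_k$. In particular $R_0\le\bar R_0$, because $\psi_0(p)=p$.

Condition on a history with $R_k\le\bar R_k$, where $k\le k_*$. A visible item $y$ with $p_y>4t_k$ has $\theta_{h(y)}\ge3p_y/4$. It stays visible only if the estimate of its bucket errs by at least $p_y/2$. By Lemma 1, for large $C$ this has probability at most

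$$2\eta_k^{\,C(p_y/t_k)^2/144}\le\eta_k(4t_k/p_y)^3=\eta_k\,\psi_{k+1}(p_y)/p_y .$$

By Markov's inequality, except with probability $\eta_k$, the items of this kind that stay visible have total frequency at most $\sum_{y:\,p_y>4t_k}\psi_{k+1}(p_y)$. Every item with $p_y\le4t_k$ satisfies $p_y=\psi_{k+1}(p_y)$. Thus $R_{k+1}\le\bar R_{k+1}$ except with probability $\eta_k$, and (A2) fails with probability less than $0.02$.

**Condition (A3).** By Lemma 1, it fails in stage $k$ with probability at most $\eta_k$. The three failure probabilities sum to less than $0.08$. Also $\alpha\le 1/30\le e^{-\epsilon}$, so Lemma 2 applies.

**Number of clients.** By (1),

$$\epsilon^2n=O\left(\sum_{k\le k_*}\frac{(V_b+\bar R_k)\ln(k_*-k+2)}{t_k^2}+\frac{V_b+\bar R_{k_*+1}}{\alpha^2}\right).$$

We have $\sum_{k\le k_*} t_k^{-2}\ln(k_*-k+2)=O(\alpha^{-2})$. So $V_b$ and the constant term of $\bar R_k$ contribute $O(V_b/\alpha^2)$.

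Up to a constant, the index $j$ contributes to the learning stages at most

$$\sum_{k:\ t_k\ge\alpha}\min\Big\{\frac{f_j}{t_k^2},\frac{t_k}{f_j^2}\Big\}\ln\Big(2+\log_2\frac{t_k}\alpha\Big).$$

The minimum decays geometrically as $t_k$ moves away from $\max(f_j,\alpha)$, while the logarithm changes by less than $1$ per step. So this sum is at most a constant times the $j$-th term of $W'_\alpha$.

Finally, $t_{k_*+1}<\max(\alpha,1/b)$. If $\alpha\le1/b$, then $\psi_{k_*+1}(f_j)\le8\min(f_j,1/b)$. Otherwise $\psi_{k_*+1}(f_j)\le64\alpha^2f_j/\max(f_j,\alpha)^2$. In both cases the final stage is within the claimed bound. ∎

Theorem 3 removes the assumption on correlations and uses only two phases.

**Theorem 3.** *Let $\epsilon>0$ and $\alpha\le e^{-\epsilon}$. With one learning stage and download $b$, SFS is $\alpha$-accurate on $\mathcal S(\ell,P)$ with*

$$n=O\left(\frac{\ell+D/(Pb)}{\kappa\alpha^2}+\frac{D\ln(D/P)}{\epsilon_0^2P^2}\right).$$

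*Its whole model has $O(D/P)$ bits. With no learning stage and no download, $n=O(D/(\kappa\alpha^2))$ suffices.*

*Proof.* Let $m=\lceil100D/(\beta P)\rceil$ and $t=P/2$. Both $B_x$ and $L'_x$ have expectation at most $D/m$ over the choice of $h$. So (A1) fails with probability at most $0.03$.

In the learning stage take $r=\lfloor\beta m/D\rfloor$. This stage needs no download, and it satisfies (A2) because $L_x\le D$. With $O(D\ln m/(\epsilon_0^2P^2))$ clients, all $m$ estimates are within $\beta t$ of their means with probability $0.99$. On this event (A3) holds. Moreover, every item with $p_y\ge P$ is hidden, because $(1-\beta)P-\beta t\ge t$.

In the final stage we then have $L_x\le\ell$. The choice $r=\min\{b,\lfloor\beta m/\ell\rfloor\}$ gives (A2) and $1/\gamma=O(\ell+D/(Pb))$. Lemma 2 applies.

For the last statement, run only the final stage, with $r=\lfloor\beta m/D\rfloor$. ∎

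## 5. Lower Bounds

### 5.1 The Information in One Conversation

For a function $\phi$ on records, write $\phi(\mu)=\mathbb E_{Y\sim\mu}\phi(Y)$. Let $\Pi_\mu$ be the joint law of $\omega$ and the transcript. Lemma 3 represents each client by a bounded function that carries little information about $\mu$.

**Lemma 3.** *Consider an $\epsilon$-LDP protocol with download $b$ that is sequential or has $\epsilon\le1$. For each client $i$ there is a function $M_i$ of $\omega$ and the transcript, and a map $\phi_i$ from records to a Hilbert space that is determined by $M_i$, with the following properties.*

1. *$\|\phi_i(Y)-\phi_i(Y')\|^2\le21\kappa$ for all $Y,Y'$.*
2. *$\mathrm{KL}(\Pi_\mu\|\Pi_{\mu'})\le\sum_i\mathbb E_{\Pi_\mu}\|\phi_i(\mu')-\phi_i(\mu)\|^2$ for all $\mu,\mu'$.*
3. *If $\mu$ is selected by a random variable $U$ that is independent of all coins, then $I(U;M_i)\le3b$.*

*Proof.* **Sequential protocols.** Let $M_i$ consist of $\omega$ and the bits downloaded by client $i$. There are fewer than $2^{b+1}$ possible strings, which gives property 3.

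The variable $M_i$ determines the client's channel $Q(z|Y)$. Let $Q_{\min}(z)=\min_YQ(z|Y)$, and define

$$\phi_i(Y)=\big(Q(z|Y)/\sqrt{Q_{\min}(z)}\big)_z,$$

where $z$ ranges over the possible reports. By privacy,

$$\|\phi_i(Y)-\phi_i(Y')\|^2\le(e^\epsilon-1)\sum_z|Q(z|Y)-Q(z|Y')|\le2(e^\epsilon-1)(1-e^{-\epsilon})=2\kappa .$$

Since KL divergence is at most $\chi^2$ divergence,

$$\mathrm{KL}\big(Q(\cdot|\mu)\,\|\,Q(\cdot|\mu')\big)\le\|\phi_i(\mu')-\phi_i(\mu)\|^2.\tag{2}$$

The chain rule gives property 2.

**Arbitrary protocols with $\epsilon\le1$.** Fix $\omega$. For a conversation $\tau$, let $q_i(\tau|Y)$ be the probability that client $i$, holding $Y$, sends the messages of $\tau$ when it is fed the bits of $\tau$. A possible transcript with conversations $\tau_1,\dots,\tau_n$ has probability $\prod_iq_i(\tau_i|\mu)$. By privacy, the numbers $q_i(\tau_i|Y)$ are positive and vary with $Y$ by a factor of at most $e^\epsilon$.

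Let $M_i=(\omega,\tau_i)$ and $\phi_i(Y)=e\,q_i(\tau_i|Y)/q_i(\tau_i|\emptyset)$. The squared diameter of $\phi_i$ is at most $e^2(e^\epsilon-1)^2\le e^3\kappa\le21\kappa$.

Let $Z_i=q_i(\tau_i|\mu')/q_i(\tau_i|\mu)$. Multiplying $\Pi_\mu$ by $Z_i$ gives the law of the transcript when client $i$ alone draws from $\mu'$. Hence $\mathbb EZ_i=1$. Using $-\ln Z\le(1-Z)+(1-Z)^2/Z$, we obtain

$$\mathrm{KL}(\Pi_\mu\|\Pi_{\mu'})=\sum_i\mathbb E[-\ln Z_i]\le\sum_i\mathbb E\frac{(q_i(\tau_i|\mu')-q_i(\tau_i|\mu))^2}{q_i(\tau_i|\mu)\,q_i(\tau_i|\mu')}.$$

Each factor of the denominator is at least $q_i(\tau_i|\emptyset)/e$. This proves property 2.

For property 3, note that $\Pr[\tau_i=\tau\mid U,\omega]\le e^\epsilon q_i(\tau|\emptyset)$. For each string of bits, the values $q_i(\tau|\emptyset)$ of the conversations with these bits sum to at most $1$. So $2^{-(b+1)}q_i(\cdot|\emptyset)$ is a sub-probability measure that does not depend on $U$. Comparing with this measure gives

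$$I(U;M_i)=I(U;\tau_i\mid\omega)\le\epsilon+(b+1)\ln2\le3b .\qquad∎$$

### 5.2 Frequent Items and Unseen Items

Fix a profile $f$. To each $j\in\mathcal J_a$ assign a pair of items of $\mathcal X_a$, with all pairs disjoint. Let $U_j$ be a uniform item of pair $j$, independently over $j$. Let $U'$ be a copy of $U=(U_j)_j$ that is independent of everything else.

An *index vector* $J$ has independent coordinates. The coordinate $J_a$ equals $j\in\mathcal J_a$ with probability $f_j$ and is blank otherwise. The *base distribution* $\mu_U$ is the law of the record whose attribute $a$ is $U_{J_a}$, where a blank index gives a blank attribute.

For $j\in\mathcal J_a$, let $\nu_j$ be the law of this record given $J_a\ne j$. Let $\nu_{j,u}$ be its law when attribute $a$ is overwritten by $u$. Then $\mu_U=f_j\nu_{j,U_j}+(1-f_j)\nu_j$. Therefore

$$\mu'=\mu_U+s(\nu_{j,u}-\nu_j)\tag{3}$$

is a distribution if $0\le s\le1/2$, and also if $u=U_j$ and $s=-f_j$. It has independent attributes, and its frequency vector is within $\ell_1$ distance $2|s|\le1$ of that of $\mu_U$. So $\mu_U$ and $\mu'$ both belong to $\mathcal C(f)$. We call $\mu'$ *planted* if $s=5\alpha$ and $u$ is the unused item of pair $j$.

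Lemma 4 is the main step. A bounded function cannot be sensitive to all the items that occur in the data. If it carries little information about which items these are, then it cannot be much more sensitive to the items that do not occur.

**Lemma 4.** *Let $M$ be jointly distributed with $U$. Let $M$ determine a map $\phi$ from records to a Hilbert space, with diameter at most $\sigma$. Let $k\ge1$ be an integer with $f_j\le1/(2k)$ for all $j$. Put $\Delta_j(u)=\phi(\nu_{j,u})-\phi(\nu_j)$. Then there are $v_j,w_j\ge0$ with*

$$\sum_jf_jv_j\le4\sigma^2,\qquad\sum_jw_j\le4I(U;M),$$

*such that for every $j$ and every $\Lambda>0$,*

$$\mathbb E\|\Delta_j(U_j)\|^2\le v_j,\tag{4}$$

$$\mathbb E\|\Delta_j(U'_j)\|^2\le2v_j+2\sigma^2w_j,\tag{5}$$

$$\mathbb E\min\{\Lambda,\|\Delta_j(U'_j)\|^2\}\le4v_j+4\Lambda w_j+2\sigma^2/k.\tag{6}$$

*Proof.* **One menu.** A *menu* is a pair of independent index vectors $J,J'$, drawn independently of $(U,M)$. We form a record by choosing, for each attribute $a$, either $U_{J_a}$ or $U_{J'_a}$ with a fair coin. Averaged over the menu, this record has law $\mu_U$.

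Let $\Phi_a(u)$ be the mean of $\phi$ over the coins when attribute $a$ is overwritten by $u$, which may be blank. Put

$$G_a(u)=\Phi_a(u)-\Phi_a(U_{J'_a}).$$

The function $G_a$ does not depend on $J_a$, and $\|G_a(u)\|\le\sigma$.

Fix $U$, $M$ and the menu. As a function of the $D$ coins, $\phi$ has variance at most $\sigma^2/2$. Its first-order Walsh coefficients are $G_a(U_{J_a})/2$. By Bessel's inequality,

$$\sum_a\|G_a(U_{J_a})\|^2\le2\sigma^2 .$$

For $j\in\mathcal J_a$ define $v_j=\mathbb E[\|G_a(U_j)\|^2\mid J'_a\ne j]$. Take expectations in the last display and keep only the events $\{J_a=j,\ J'_a\ne j\}$. This gives $\sum_jf_j(1-f_j)v_j\le2\sigma^2$, and hence $\sum_jf_jv_j\le4\sigma^2$.

**Several menus.** Draw $k$ independent menus. Let $T\subseteq\mathcal J$ be the set of indices that appear in them, and let $\bar G_a$ be the average of their functions $G_a$. Fix $j\in\mathcal J_a$. The event $j\notin T$ has probability $(1-f_j)^{2k}\ge1/4$. Write $\mathbb E_j$ for expectation conditional on this event.

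Given this event and $(U,M)$, the $k$ terms of $\bar G_a(u)$ are independent with mean $\Delta_j(u)$. Therefore

$$\|\Delta_j(u)\|^2\le\mathbb E_j[\|\bar G_a(u)\|^2\mid U,M],\qquad \mathbb E_j[\|\bar G_a(u)-\Delta_j(u)\|^2\mid U,M]\le\sigma^2/k.\tag{7}$$

By convexity, $\mathbb E_j\|\bar G_a(U_j)\|^2\le v_j$. Together with (7), this proves (4).

**Information outside the menus.** The function $\bar G_a$ is determined by $F=(M,\text{menus},U_T)$. Let $w_j$ be the mutual information of $U_j$ and $F$ conditional on $j\notin T$. For any fixed set $T_0$, the independence of the labels gives

$$\sum_{j\notin T_0}I(U_j;M,U_{T_0})\le I(U_{\mathcal J\setminus T_0};M\mid U_{T_0})\le I(U;M).$$

The menus are independent of $(U,M)$, so averaging over them gives $\sum_j\Pr[j\notin T]\,w_j\le I(U;M)$. Hence $\sum_jw_j\le4I(U;M)$.

**Replacing $U_j$ by $U'_j$.** Let $g(F,u)$ take values in $[0,1]$. The Donsker–Varadhan inequality and the bound $e^{-g}\le1-g/2$ give

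$$w_j\ge-\mathbb E_jg(F,U_j)-\ln\mathbb E_je^{-g(F,U'_j)}\ge-\mathbb E_jg(F,U_j)+\tfrac12\mathbb E_jg(F,U'_j).$$

With $g(F,u)=\min\{1,\|\bar G_a(u)\|^2/\Lambda\}$, this yields

$$\mathbb E_j\min\{\Lambda,\|\bar G_a(U'_j)\|^2\}\le2v_j+2\Lambda w_j .$$

Taking $\Lambda=\sigma^2$ and using the first part of (7) proves (5). For (6), use the second part of (7) and the inequality

$$\min\{\Lambda,\|\Delta_j\|^2\}\le2\min\{\Lambda,\|\bar G_a\|^2\}+2\|\bar G_a-\Delta_j\|^2.\qquad∎$$

### 5.3 The Cost of a Small Download

Theorem 4 applies Lemma 4 to each client separately.

**Theorem 4.** *Consider an $\epsilon$-LDP protocol with download $b$ that is sequential or has $\epsilon\le1$.*

*(1) If it is $\alpha$-accurate on all base and planted distributions of $f$, then $n=\Omega(V_b/(\kappa\alpha^2))$.*

*(2) If it is $\alpha$-accurate on $\mathcal C(f)$, then also $n=\Omega(W_\alpha/\kappa)$.*

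*Proof.* Run the protocol on $\mu_U$. Apply Lemma 4 to each pair $(M_i,\phi_i)$ of Lemma 3, with $k=1$ and $\sigma^2=21\kappa$. We obtain $\Delta_{ij},v_{ij},w_{ij}$ with $\sum_jf_jv_{ij}\le4\sigma^2$ and $\sum_jw_{ij}\le12b$.

Suppose that the accurate answers for $u$ under $\mu_U$ and under the distribution (3) form disjoint intervals. Then the two transcript laws have total variation distance at least $0.8$. By Pinsker's inequality their KL divergence exceeds $1$. Lemma 3 now gives

$$1\le s^2\sum_i\mathbb E\big[\|\Delta_{ij}(u)\|^2\mid U\big].\tag{8}$$

(1) Let $s=5\alpha$, and let $u$ be the unused item of pair $j$. An accurate answer is at most $\alpha$ under $\mu_U$ and at least $1.5\alpha$ under the planted distribution. So (8) holds, and in particular $1\le n\sigma^2s^2$.

The item $U'_j$ is the unused one with probability $1/2$. By (5),

$$\tfrac12\le s^2\sum_i(2v_{ij}+2\sigma^2w_{ij}).$$

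Multiply by $\min(f_j,1/b)$ and sum over $j$. Bound the minimum by $f_j$ in the first term and by $1/b$ in the second. Then

$$\tfrac12\sum_j\min(f_j,1/b)\le ns^2(8\sigma^2+24\sigma^2).$$

Thus $V_b\le65\,n\sigma^2s^2=O(n\kappa\alpha^2)$.

(2) Take $u=U_j$. If $f_j\ge5\alpha$, let $s=-f_j$. The two intervals are then disjoint because $f_j/2-\alpha>\alpha$. If $f_j<5\alpha$, let $s=14\alpha$. They are then disjoint because $(f_j+s)/2-\alpha>3f_j/2+\alpha$.

In both cases (8) and (4) give $1\le196\max(f_j,\alpha)^2\sum_iv_{ij}$. Multiplying by $f_j/\max(f_j,\alpha)^2$ and summing over $j$ gives $W_\alpha\le784\,n\sigma^2$. ∎

**Corollary 1.** *Let $|\mathcal X_a|\ge\max(1/P,4b)$ for all $a$. If a protocol as in Theorem 4 is $\alpha$-accurate on $\mathcal S(\ell,P)$, then*

$$n=\Omega\left(\frac{\min\{D,\ \ell+D/(Pb)\}}{\kappa\alpha^2}\right).$$

*Proof.* Let $d=\lfloor1/(2P)\rfloor\ge\max\{2,1/(4P)\}$. Take the profile with $D-\ell+1$ attributes uniform on $d$ values and $\ell-1$ attributes uniform on $2b$ values.

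The values of the first kind have frequency at least $2P$. Planting multiplies each of these frequencies by at least $1-10\alpha\ge 2/3$, and it adds only one new item. So all base and planted distributions lie in $\mathcal S(\ell,P)$. Finally,

$$V_b=\ell+(D-\ell+1)\min(1,d/b)\ge\tfrac18\min\{D,\ \ell+D/(Pb)\},$$

and part (1) of Theorem 4 applies. ∎

### 5.4 One Model for All Clients

A *shared-model protocol* is a sequential protocol with two phases, as in [1]. The clients of the first phase download nothing. The server computes one string of $b$ bits from their reports and sends it to every client of the second phase. Theorem 5 applies Lemma 4 to all clients at once.

**Theorem 5.** *Let $P\le1/(4D)$, $b\le D/(1600P)$ and $|\mathcal X_a|\ge1/P$ for all $a$. Every $\epsilon$-LDP shared-model protocol that is $\alpha$-accurate on $\mathcal S(1,P)$ has $n=\Omega(D/(\kappa\alpha^2))$.*

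*Proof.* Let every attribute be uniform on $d=\lfloor1/(2P)\rfloor\ge2D$ values. As in Corollary 1, all base and planted distributions lie in $\mathcal S(1,P)$.

Let $M$ consist of $\omega$ and the broadcast string, so that $I(U;M)\le b$. It determines all the maps $\phi_i$ of the sequential case of Lemma 3. Apply Lemma 4 to $\phi=(\phi_1,\dots,\phi_n)$, with $\sigma^2=21\kappa n$ and $k=D$.

Fix $U$ and a planted distribution, with $s=5\alpha$. The total variation distance between the two transcript laws is at least $0.8$. It is at most the expected distance between the first phases given $\omega$, plus the expected distance between the second phases given $M$. Both expectations are taken under $\mu_U$.

Within a phase the reports are conditionally independent. By (2) and Pinsker's inequality, each of the two distances is at most $\min\{1,s\|\Delta_j(u)\|\}$. Jensen's inequality now gives

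$$\mathbb E\big[\min\{1,s^2\|\Delta_j(u)\|^2\}\mid U\big]\ge0.16 .$$

The item $U'_j$ is the unused one with probability $1/2$. So (6), with $\Lambda=1/s^2$, gives

$$0.08\le s^2(4v_j+2\sigma^2/D)+4w_j .$$

Averaging over the $Dd$ indices gives

$$0.08\le\frac{18s^2\sigma^2}D+\frac{16b}{Dd}.$$

The last term is at most $64Pb/D\le0.04$. Hence $D\le450s^2\sigma^2=O(n\kappa\alpha^2)$. ∎

### 5.5 Summary of Results

Let $n^*$ be the least number of clients of an $\alpha$-accurate $\epsilon$-LDP protocol with download $b$.

**Theorem 6.** *(1) For every profile $f$ and every $\epsilon\le1$, on the class $\mathcal C(f)$,*

$$\Omega\big(V_b/\alpha^2+W_\alpha\big)\le\epsilon^2n^*\le O\big(V_b/\alpha^2+W'_\alpha\big).$$

*The two sides differ by a factor $O(\log\log(1/\alpha))$. If $b\le1/\alpha$, then*

$$n^*=\Theta\left(\frac{1+\sum_j\min(f_j,1/b)}{\epsilon^2\alpha^2}\right).$$

*(2) Let the domain be as in Corollary 1, and let $\alpha$ be small enough in terms of $D$, $P$ and $\epsilon$. On the class $\mathcal S(\ell,P)$,*

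$$n^*=\Theta\left(\frac{\min\{D,\ \ell+D/(Pb)\}}{\kappa\alpha^2}\right).$$

*This holds among all protocols if $\epsilon\le1$, and among sequential protocols for every $\epsilon$.*

*Proof.* The bounds in part (1) follow from Theorems 2 and 4. The $j$-th term of $W'_\alpha$ is $O(\min(f_j,\alpha)/\alpha^2)$, so $W'_\alpha=O(V_b/\alpha^2)$ when $\alpha\le1/b$. Part (2) follows from Theorem 3 and Corollary 1. ∎

Three cases illustrate the results.

- **One attribute.** Here $V_b\le2$. For the guarantee of Definition 2, a model of any size saves at most a constant factor in the number of clients.
- **Zipf attributes.** Suppose that each attribute has at least $b$ values, with frequencies $j^{-3/2}/3$. Then $V_b=\Theta(1+D/b^{1/3})$. For small $\alpha$, a download of $\Theta(D^3)$ bits is necessary and sufficient to remove the dependence on $D$.
- **Shared and individual downloads.** Let $\ell=1$, $P\le1/(4D)$ and $b=\lfloor D/(1600P)\rfloor\ge1$. For small $\alpha$, SFS needs $O(1/(\kappa\alpha^2))$ clients, while every shared model of the same size needs $\Omega(D)$ times as many. A shared model that is larger by a constant factor closes this gap, because it can hold the whole filter of Theorem 3.

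## 6. Conclusion

We determined how the accuracy of locally private frequency estimation depends on the size of the model that a client downloads. With $b$ bits, an item of frequency $f$ contributes $\min(f,1/b)$ to the noise on rare items. Hiding the frequent items can therefore remove the curse of dimension on skewed data. Reading random bits of a hashed filter is an optimal way to do so, up to constants.

Several cases remain open. A $\log\log$ gap is left when $b>1/\alpha$. For $\epsilon>1$ our lower bounds cover only sequential protocols, and Theorem 5 assumes $P\le1/(4D)$. Finally, SFS is tuned to the profile or to $(\ell,P)$, and we have not shown how to choose these parameters from the data.
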